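# A short proof of the covariance inequality for variational Bayesian approximations to Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Titterington (2005) showed that, for a finite Gaussian mixture with positive mixing coefficients and nonsingular Fisher information, the inverse information matrix dominates the limiting covariance matrix of the variational Bayes approximation. In this paper we derive their theorem from a single application of Bessel's inequality. The proof uses no conditional distribution of the labels and never inverts the variational covariance matrix. Under the same assumptions it also shows that the two variances agree exactly for the gradients of expectations of polynomials of degree at most two.

## 1 INTRODUCTION

Variational Bayes treats the parameters of a mixture model as independent of the hidden labels. This makes the approximate posterior tractable, but it also affects its spread. For Gaussian mixtures, Wang and Titterington (2005) obtained an explicit limit $\Psi$ for the rescaled variational covariance matrix. Their main result, their Theorem 2, is that $I^{-1}\ge\Psi$, where $I$ is the Fisher information per observation. They bounded the squared mixture score by a Schwarz inequality used in Peters and Walker (1978), evaluated a list of matrix-valued Gaussian moments, and matched the result with $\Psi^{-1}$.

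The shortest earlier argument known to us is based on the missing information principle (Orchard and Woodbury (1972); Dempster et al. (1977); Louis (1982)). Its connection with variational Bayes is discussed in Giordano et al. (2015) and Han and Yang (2019). It is written out for exponential family mixtures in Pham et al. (2026, Proposition 7.8); see also Cortés Oyarce and Petrache (2026, Remark 6.2) for the Gaussian information matrices. For the present theorem it has five steps:

1. Express the mixture score as a conditional expectation of the complete-data score.
2. Deduce that $I\le I_c$, the complete-data information.
3. Calculate $I_c$.
4. Invert its blocks to see that $I_c^{-1}=\Psi$.
5. Use the fact that inversion reverses the order of positive definite matrices.

In this paper we evaluate $\Psi$ itself and work within one component at a time. The three blocks of $\Psi$ turn out to be sums of squares of Hermite coefficients of degrees zero, one and two, so Bessel's inequality gives the result directly. Steps 1, 2, 4 and 5 are not needed, and all that remains of step 3 is the orthonormality of $1$, $x$ and $(x^2-1)/\sqrt2$ for a standard normal variable $x$.

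The tools are classical. Variance bounds from Hermite expansions and Cramér–Rao arguments appear in Chernoff (1981), Cacoullos (1982) and Houdré and Kagan (1995), and componentwise Hermite polynomials are used for mixtures by Amengual et al. (2024). Lemma 1 below can be read as the Cramér–Rao inequality for labelled data, so our argument is dual to the missing information argument. The saving comes from proving that lemma directly in terms of $\Psi$ and applying it to the influence function of the maximum likelihood estimator. We have not seen the theorem proved in this way.

## 2 THE MIXTURE MODEL AND THE VARIATIONAL COVARIANCE MATRIX

Let $y\in\mathbb R^d$ have density
$$
p=\sum_{s=1}^m\pi_sp_s ,
$$
where $p_s$ is Gaussian with mean $\mu_s$ and positive definite precision matrix $\Gamma_s$, every $\pi_s$ is positive, and $\pi_m=1-\sum_{s<m}\pi_s$. The parameter is
$$
\Theta=(\pi_1,\dots,\pi_{m-1};\ \mu_1,\dots,\mu_m;\ \Gamma_1,\dots,\Gamma_m),
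$$
and everything is evaluated at its true value. We write $\mathbb E$ and $\mathbb E_s$ for expectations under $p$ and $p_s$.

As in the original proof, directions in the parameter space have the form
$$
a=(c_1,\dots,c_{m-1};\ b_1,\dots,b_m;\ A_1,\dots,A_m),
$$
with $c_s\in\mathbb R$, $b_s\in\mathbb R^d$ and $A_s$ symmetric. Matrices are identified with their stacked columns. Gradients, inverses and matrix inequalities all refer to this Euclidean space.

The limiting variational covariance matrix, defined in equation (9) of Wang and Titterington (2005), is $\Psi=\operatorname{diag}(\Lambda,\Omega,\Sigma)$, where
$$
\Lambda=(\pi_s\delta_{st}-\pi_s\pi_t)_{s,t<m},\qquad
\Omega=\operatorname{diag}(\pi_s^{-1}\Gamma_s^{-1}),\qquad
\Sigma=\operatorname{diag}(2\pi_s^{-1}\Gamma_s\otimes\Gamma_s).
$$
Their theorem concerns this explicit matrix, so the convergence of the variational algorithm plays no part below. With $\|\cdot\|$ denoting the Frobenius norm, the definition reads
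$$
a'\Psi a=\sum_{s<m}\pi_sc_s^2-\Big(\sum_{s<m}\pi_sc_s\Big)^2
+\sum_{s=1}^m\frac{|\Gamma_s^{-1/2}b_s|^2+2\|\Gamma_s^{1/2}A_s\Gamma_s^{1/2}\|^2}{\pi_s}. \tag{1}
$$

When dealing with component $s$ we put $z=\Gamma_s^{1/2}(y-\mu_s)$, which is standard normal under $p_s$. Since $\log p_s=\tfrac12\log\det\Gamma_s-\tfrac12(y-\mu_s)'\Gamma_s(y-\mu_s)+\text{const}$, the gradient $\nabla p$ with respect to $\Theta$ has entries
$$
\frac{\partial p}{\partial\pi_s}=p_s-p_m,\qquad
\frac{\partial p}{\partial\mu_s}=\pi_sp_s\,\Gamma_s^{1/2}z,\qquad
\frac{\partial p}{\partial\Gamma_s}=\tfrac12\pi_sp_s\,\Gamma_s^{-1/2}(\mathrm{Id}-zz')\Gamma_s^{-1/2}. \tag{2}
$$
The Fisher information is $I=\mathbb E[(\nabla\log p)(\nabla\log p)']$. Because $\pi_sp_s\le p$, the score grows at most quadratically in $y$, so $I$ is finite. For the same reason $L^2(p)\subset L^2(p_s)$, so all the integrals below converge.

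## 3 COMPARISON WITH THE FISHER INFORMATION MATRIX

For $f\in L^2(p)$, define
$$
a_f=\int f\,\nabla p\,dy=\mathbb E(f\,\nabla\log p).
$$

**Lemma 1.** *For every $f\in L^2(p)$ we have $a_f'\Psi a_f\le\operatorname{Var}f$. Equality holds if and only if $f$ is almost everywhere a polynomial of degree at most two.*

*Proof.* By (2), the entries of $a_f$ satisfy
$$
c_s=\mathbb E_sf-\mathbb E_mf,\qquad
\Gamma_s^{-1/2}b_s=\pi_s\mathbb E_s(fz),\qquad
\Gamma_s^{1/2}A_s\Gamma_s^{1/2}=\tfrac12\pi_s\mathbb E_s\{f(\mathrm{Id}-zz')\}. \tag{3}
$$
The first two terms of (1) are the variance of a variable that takes the value $c_s$ with probability $\pi_s$, where $c_m=0$. Adding the constant $\mathbb E_mf$ leaves this variance unchanged, so it equals $\sum_s\pi_s(\mathbb E_sf)^2-(\mathbb Ef)^2$. Substituting (3) in (1) therefore gives
$$
a_f'\Psi a_f+(\mathbb Ef)^2=\sum_{s=1}^m\pi_s\Big[(\mathbb E_sf)^2+|\mathbb E_s(fz)|^2+\tfrac12\big\|\mathbb E_s\{f(zz'-\mathrm{Id})\}\big\|^2\Big].
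$$
The bracket is the sum of the squared inner products, in $L^2(p_s)$, of $f$ with
$$
1,\qquad z_j,\qquad z_jz_k\ \ (j<k),\qquad (z_j^2-1)/\sqrt2. \tag{4}
$$
These functions are orthonormal, because the $z_j$ are independent with first four moments $0,1,0,3$. They span the polynomials in $y$ of degree at most two. By Bessel's inequality the bracket is at most $\mathbb E_sf^2$, with equality exactly when $f$ lies in that span. Finally, $\sum_s\pi_s\mathbb E_sf^2=\mathbb Ef^2$. $\square$

The main result follows at once.

**Theorem 1** (Wang and Titterington (2005), Theorem 2). *If $I$ is nonsingular, then $I^{-1}-\Psi$ is nonnegative definite.*

*Proof.* Given $a$, take $f=a'I^{-1}\nabla\log p$. By the definition of $I$, we have $a_f=a$ and $\mathbb Ef^2=a'I^{-1}a$. Lemma 1 gives $a'\Psi a\le a'I^{-1}a$. $\square$

**Remark 1.** *The original proof yields $I\le\Psi^{-1}$, which makes sense even if $I$ is singular. Lemma 1 covers that case too. Taking $f=h'\nabla\log p$ for arbitrary $h$ gives $I\Psi I\le I$. The matrix $\Psi$ is positive definite by (1), and $M=\Psi^{1/2}I\Psi^{1/2}$ satisfies $M^2\le M$. Hence no eigenvalue of $M$ exceeds one, which means that $I\le\Psi^{-1}$.*

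The equality case of Lemma 1 also identifies the directions in which the variational variance is correct. This is not needed for Theorem 1. For a polynomial $q$, the vector $a_q$ is the gradient of $\mathbb Eq(y)$ with respect to $\Theta$.

**Corollary 1.** *Suppose that $I$ is nonsingular. Then $a'I^{-1}a=a'\Psi a$ if and only if $a=a_q$ for some polynomial $q$ of degree at most two. These vectors form a subspace of dimension $d(d+3)/2$. If $m\ge2$, then $a'I^{-1}a>a'\Psi a$ whenever $a'\Theta$ is a single mixing coefficient or a single entry of a mean vector or precision matrix.*

*Proof.* Let $f=a'I^{-1}\nabla\log p$. If the two variances agree, then equality holds in Lemma 1, so $f$ is a polynomial of degree at most two, and $a=a_f$.

Conversely, let $a=a_q$. By (3), adding a constant to $q$ does not change $a_q$, so we may assume that $\mathbb Eq=0$. Then $\mathbb Eq^2=a'\Psi a$ by Lemma 1, while $\mathbb E(qf)=\mathbb Ef^2=a'I^{-1}a$. Thus
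$$
0\le\mathbb E(q-f)^2=a'\Psi a-a'I^{-1}a,
$$
and Theorem 1 forces equality.

If $a_q$ has $b_s=0$ and $A_s=0$ for some $s$, then by (3) the polynomial $q$ is orthogonal in $L^2(p_s)$ to every nonconstant function in (4). Hence $q$ is constant and $a_q=0$. In particular, the kernel of $q\mapsto a_q$ consists of the constants, which gives the dimension. The last assertion also follows, since for $m\ge2$ each of the vectors concerned is nonzero and has $b_s=0$, $A_s=0$ for some $s$. $\square$

The sufficiency part reflects the known fact that a Gaussian mixture fitted by maximum likelihood reproduces the sample mean and variance (Behboodian (1970)). Pham et al. (2026) found correct variational calibration of the overall mean in an overfitted two-component model.

## 4 A NUMERICAL EXAMPLE

Corollary 1 can be checked against the $5\times5$ information matrix printed in Section 5 of Wang and Titterington (2005) for two heavily overlapping univariate components. There $(\pi_1,\mu_1,\mu_2,\Gamma_1,\Gamma_2)=(0.1,1,0,1,1)$ and $\Psi=\operatorname{diag}(0.09,\,10,\,10/9,\,20,\,20/9)$. Since $I^{-1}-\Psi$ is nonnegative definite, the corollary predicts that $I\Psi a_q=a_q$ for $q=y$ and $q=y^2$. Their matrix gives the following values, which agree with the prediction up to rounding.

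| $q$ | $a_q'$ | $(I\Psi a_q)'$ |
|---|---|---|
| $y$ | $(1,\ 0.1,\ 0.9,\ 0,\ 0)$ | $(1.0000,\ 0.1000,\ 0.9000,\ 0.0000,\ 0.0000)$ |
| $y^2$ | $(1,\ 0.2,\ 0,\ -0.1,\ -0.9)$ | $(0.9999,\ 0.1999,\ 0.0001,\ -0.1001,\ -0.9001)$ |

## 5 CONCLUSION

For a Gaussian mixture with nonsingular information, the asymptotic variance of a maximum likelihood estimator is the squared norm of its influence function. The variational variance retains only the Hermite terms of degree at most two in each component, and the inequality $I^{-1}\ge\Psi$ says that the omitted terms contribute a nonnegative amount. They contribute nothing for the first two moments of the mixture. With two or more components they contribute a positive amount for every individual parameter, so the interval based on $\Psi$ is then strictly narrower than the one based on the Fisher information.

## References

Amengual, D., Fiorentini, G., and Sentana, E. (2024). The information matrix test for Gaussian mixtures. CEMFI Working Paper 2401.

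Behboodian, J. (1970). On a mixture of normal distributions. *Biometrika*, 57:215–217.

Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, 10:799–809.

Chernoff, H. (1981). A note on an inequality involving the normal distribution. *Ann. Probab.*, 9:533–535.

Cortés Oyarce, B. and Petrache, M. (2026). Sectional curvature of the Fisher–Rao metric: Gaussian models, exponential families and Gaussian mixtures. arXiv:2612.04621.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B*, 39:1–38.

Giordano, R., Broderick, T., and Jordan, M. I. (2015). Linear response methods for accurate covariance estimates from mean field variational Bayes. arXiv:1506.04088.

Han, W. and Yang, Y. (2019). Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

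Houdré, C. and Kagan, A. (1995). Variance inequalities for functions of Gaussian variables. *J. Theoret. Probab.*, 8:23–30.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc. B*, 44:226–233.

Orchard, T. and Woodbury, M. A. (1972). A missing information principle: theory and applications. In *Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 697–715.

Peters, B. C. and Walker, H. F. (1978). An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions. *SIAM J. Appl. Math.*, 35:362–378.

Pham, T. M., Le, D., and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

Wang, B. and Titterington, D. M. (2005). Inadequacy of interval estimates corresponding to variational Bayesian approximations. In *Proc. Tenth International Workshop on Artificial Intelligence and Statistics*, pages 373–380.
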